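# Testing Stationarity for All Policies at Once in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the Q-function of *every* policy stays constant over time in offline reinforcement learning. This hypothesis has been regarded as impractical to test, because it appears to require a search over policies. We show that the search is indeed intractable, and that it is unnecessary. On any standard Borel state space, two models share all Q-functions exactly when a single policy has the same Q-function in both, for the true reward and for every reward supported on the states where actions matter. A stable form of this equivalence yields a test that never optimizes over policies. Its size is controlled in finite samples, under adaptive behavior and dynamics that may change at every step. On finite spaces it runs in polynomial time, and its separation rate is minimax optimal up to a logarithm. For $p$-smooth dynamics on $[0,1]^d$ with $p>d/4$, it attains the exact minimax rate $(\sqrt{\log n}/n)^{2p/(4p+3d)}$.

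## 1 Introduction

Offline reinforcement learning (RL) pools observations taken at different times, so it relies on some form of stationarity. Li, Shi, Wu and Fryzlewicz (2022) arrange the relevant assumptions in a chain, each implying the next: a stationary model (SA1), stationary Q-functions for all policies (SA2), a stationary optimal Q-function (SA3), and a stationary optimal policy (SA4). They construct a test of SA3, and Wang, Shi and Wu (2023) construct one of SA1. Li et al. (2022) set SA2 aside on the ground that it calls for enumerating exponentially many policies.

Yet SA2 is often what an analysis needs. In mobile health, the deployed rule is typically a shallow tree or obeys a budget, and candidate rules are compared by off-policy evaluation. SA3 protects neither step. Suppose that an initial state leads to absorbing state 1 before a change and to absorbing state 2 after it, and that in both the reward equals the binary action. The optimal Q-function does not move, but the rule that treats only in state 1 loses its entire value. SA1 has the opposite defect: it fails under changes that affect no policy's value. The same question arises when a simulator is checked against the system it is meant to replace.

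In this paper we characterize SA2 and determine how well it can be tested. Our methodological contributions are the following.

1. We give what is, to our knowledge, the first test of SA2. It evaluates only the uniformly random policy, under synthetic rewards chosen from the data.
2. The test controls its size without mixing, coverage, a margin condition, a unique optimal policy or a Markov behavior policy.

Our technical contributions are the following.

1. We characterize the models that share all Q-functions (Theorem 2.1). A stable version needs only $O((1-\gamma)^{-1}\log(1/\varepsilon))$ rounds of state selection for accuracy $\varepsilon$, whatever the state space (Theorem 2.2).
2. We show that the largest change over policies is NP-hard to approximate within any constant factor (Theorem 2.3).
3. We obtain matching upper and lower bounds on the detectable change (Theorems 4.2 and 4.3). The lower bounds already hold when the null is SA1, so enlarging the null to SA2 costs essentially nothing in the worst case.

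SA2 is the temporal analogue of $Q^\pi$-irrelevance in state abstraction (Li, Walsh and Littman, 2006). It is also the action-value form of proper value equivalence (Grimm et al., 2021), for which a sufficient condition for non-uniqueness of the model is known. Letcher et al. (2026, Appendix C.8) exhibit distinct kernels that share every Q-function. Theorem 2.1 describes all such examples. Batra (2026) studies identification of the kernel from optimal actions as the reward varies, whereas we fix the reward and vary the policy. Ariu et al. (2025) test the value of one given policy, and Dann, Mansour and Mohri (2026) study policy-aware learning of simulators.

Section 2 formulates the problem and states the structural results. Section 3 describes the test, and Section 4 gives its size, power and optimality. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Problem Formulation

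### 2.1 Data

The state space $\mathcal S$ is standard Borel, $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. A *model* $M=(r,P)$ consists of a mean reward $r:\mathcal X\to[0,1]$ and a transition kernel $P$. The environment is a deterministic sequence $M_t=(r_t,P_t)$.

List the observed transitions $(X_g,R_g,Y_g)$, $g=1,2,\dots$, in order of their time stamps $t(g)$. Here $X_g$ is a state-action pair, $R_g\in[0,1]$ is the reward and $Y_g$ is the next state. Let $\mathcal F_g$ be generated by $X_g$ and all earlier transitions. We assume only that
$$\mathbb E(R_g\mid\mathcal F_g)=r_{t(g)}(X_g),\qquad Y_g\mid\mathcal F_g\sim P_{t(g)}(\cdot\mid X_g).$$
This covers any number of independent trajectories of any length, under history-dependent behavior policies. It also covers queries to a simulator.

### 2.2 Policies and Decision States

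Policies are stationary, Borel and possibly randomized. Write $Pf(x)=\int f(y)P(dy\mid x)$ and $\pi q(s)=\sum_a\pi(a\mid s)q(s,a)$, and let $\|\cdot\|$ be the supremum norm. The Q-function $Q^\pi_M$ is the bounded solution of $q=r+\gamma P\pi q$. The largest change over policies is
$$\Delta(M,M')=\sup_\pi\|Q_M^\pi-Q_{M'}^\pi\|.$$
The set of *decision states* of $M$ is
$$D=\{s:\ Q^\pi_M(s,\cdot)\text{ is non-constant for some }\pi\}.$$

Let $\pi_0$ be the uniform policy and $Q^0$ its Q-function. Define
$$G^\pi=\sum_{j\ge0}\gamma^{j+1}P(\pi P)^j,\qquad G=G^{\pi_0}.$$
The kernel $G$ is the successor measure of $\pi_0$ (Dayan, 1993). It has mass $\gamma H$, and $Gf$ is the Q-function of $\pi_0$ under the synthetic reward $\gamma f(Y)$.

For a Borel set $U$, the *signature* of $x\in\mathcal X$ is
$$\sigma_U(x)=\big(Q^0(x),\ G(x,\cdot)|_U\big).$$
We measure signatures by $\|(c,\mu)\|_U=|c|+|\mu|(U)$. With primes referring to $M'$, put
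$$\operatorname{osc}_U(s)=\max_{a,a'}\|\sigma_U(s,a)-\sigma_U(s,a')\|_U,\qquad \operatorname{dist}_U(M,M')=\sup_x\|\sigma_U(x)-\sigma'_U(x)\|_U.$$

### 2.3 The Stationarity Assumption

Li et al. (2022) state SA2 through the forward-looking functions $Q_t^\pi=r_t+\gamma P_t\pi Q^\pi_{t+1}$. By contraction, these are constant in $t$ exactly when one function solves the Bellman equation of every $M_t$. Thus SA2 says that $\Delta(M_t,M_{t'})=0$ for all $t,t'$. Our first theorem removes the quantifier over policies.

**Theorem 2.1 (Characterization).** *For a model $M$, let $D_0=\emptyset$ and $D_{k+1}=\{s:\operatorname{osc}_{D_k}(s)>0\}$.*

1. *$D=\bigcup_kD_k$, and $\operatorname{osc}_D(s)=0$ for $s\notin D$.*
2. *For any $M'$, $\Delta(M,M')=0$ if and only if $\operatorname{dist}_D(M,M')=0$.*
3. *If $D=\mathcal S$, then $\Delta(M,M')=0$ if and only if $M=M'$.*

**Remark 1.** The gap between SA1 and SA2 therefore comes entirely from states where the action never matters. The dynamics may change in any way that preserves the uniform policy's Q-function and its discounted visits to $D$. For known finite models, SA2 can be decided by matrix inversion and a graph search.

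The recursion in Theorem 2.1 may never terminate, and small positive values of $\operatorname{osc}$ cannot be detected from data. The next theorem shows that neither fact is an obstacle.

**Theorem 2.2 (Stability).** *Let $\nu\ge1$ be an integer and $K=1+\nu\lceil4H\rceil$. Let $\emptyset=U_0\subset\dots\subset U_K=U$ be Borel sets such that, in $M$,*
$$\operatorname{osc}_{U_{k-1}}(s)\le k^2\eta\qquad\text{for all }s\notin U_k,\quad 1\le k\le K.$$
*Then, for a universal constant $C$ and every $M'$,*
$$\Delta(M,M')\le CH^5\{\eta+\operatorname{dist}_U(M,M')+2^{-\nu}\}.$$

The direct alternative would be to estimate two models and compute $\Delta$. This is infeasible even when the models are known.

**Theorem 2.3 (Hardness).** *Fix a rational $\gamma\in(0,1)$ and any $C>1$. There is $\varepsilon>0$ such that, given two finite models with two actions, it is NP-hard to distinguish $\Delta\ge\varepsilon$ from $\Delta\le\varepsilon/C$.*

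### 2.4 Hypotheses

Let $I$ and $J$ be disjoint windows of consecutive transitions, with $I$ before $J$. We test
$$\mathcal H_0:\ \Delta(M_t,M_{t'})=0\ \text{ for all times }t,t'\text{ in }I\cup J$$
against
$$\mathcal H_1(\varepsilon):\ M_t=M\text{ on }I,\quad M_t=M'\text{ on }J,\quad\Delta(M,M')\ge\varepsilon.$$
Under $\mathcal H_0$ the model may differ at every time point. From now on, $D$ denotes the common decision set of the models on $I$.

## 3 Proposed Test and Change Point Detection

### 3.1 Outline

**Algorithm 1.**

- **Input:** the windows $I,J$, and $K=1+\nu\lceil4H\rceil$.
- **Step 1.** Set $U_0=\emptyset$. In round $k=1,\dots,K$, read the next unused data in $I$. Form $U_k$ by adding to $U_{k-1}$ the states at which $\operatorname{osc}_{U_{k-1}}$ is found to be positive.
- **Step 2.** Using further data from $I$ and data from $J$, compare the signatures on $U=U_K$ between the two windows.
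- **Output:** reject if Step 2 finds a difference. If any step runs out of data, do not reject.

Only states known to be decision states enter $U$. By Theorem 2.1, everything the algorithm estimates is then time-invariant under $\mathcal H_0$, even though the dynamics are not.

### 3.2 Finite State Spaces

Define
$$\varrho(n,k,\lambda)=\frac{k^{1/2}\lambda^{1/4}}{n^{3/4}}+\frac{(k\lambda)^{1/4}+\lambda^{1/2}}{n^{1/2}}.$$
We use the following result of Diakonikolas et al. (2021, Theorem 1.2), which sharpens Chan et al. (2014). We state it in terms of the separation.

**Lemma 3.1.** *There are universal $C,c>0$ such that the following holds for $k\ge2$ and $\delta\le1/3$. Given $n$ independent draws from each of two laws on $k$ symbols, a polynomial-time test distinguishes equality from total variation distance at least $C\varrho(n,k,\log\delta^{-1})$, with both error probabilities at most $\delta$. No test does so at distance $c\min\{1,\varrho(n,k,\log\delta^{-1})\}$.*

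We generate the draws with a *walker* that reads the data forward in time, a device related to the queue-based replay of Mandel et al. (2016). A walker at $x$ waits for the next transition with $X_g=x$, and then does one of three things.

- With probability $\gamma$, it moves to $(Y_g,a)$, where $a$ is uniform.
- With probability $(1-\gamma)/2$, it ends the walk and outputs a Bernoulli$(R_g)$ bit.
- With probability $(1-\gamma)/2$, it ends the walk and outputs $Y_g$ if $Y_g$ lies in the current set, and a dummy symbol otherwise.

A *sweep* is a shortest stretch of data, starting from the current position, that contains every pair in $\mathcal X$. Choose a number of sweeps $n$ and a level $\alpha\le1/3$, and set
$$\ell=\log\frac{|\mathcal S|m}{\alpha},\quad \nu=\Big\lceil\log_2\Big(2+\frac n\ell\Big)\Big\rceil,\quad n_k=\Big\lfloor\frac n{4k^2}\Big\rfloor,\quad \kappa_k=\Big\lfloor\frac{n_k}{4H}\Big\rfloor,\quad \delta_k=\frac{\alpha}{8k^2|\mathcal S|m^2}.$$

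Round $k$ uses the next $n_k$ sweeps. For each $s\notin U_{k-1}$ and $a\ne a'$, one walker makes $\kappa_k$ successive walks from $(s,a)$, followed by $\kappa_k$ from $(s,a')$. Different walkers share the data. We add $s$ if Lemma 3.1, with error $\delta_k$, finds a difference for some $a,a'$.

Step 2 uses $n_1$ sweeps from each window. For every $x$, it compares $\kappa_1$ walks from $x$ in $I$ with $\kappa_1$ walks from $x$ in $J$, with error $\delta_1$. If $\kappa_K=0$ or any walker does not finish, we do not reject. The whole procedure runs in polynomial time.

### 3.3 Continuous State Spaces

Let $\mathcal S=[0,1]^d$, let each window contain $n$ transitions, and let $p$ be the smoothness in A1 below. Set
$$\ell=\log n,\qquad\nu=\lceil\log_2n\rceil,\qquad h\asymp(\sqrt\ell/n)^{2/(4p+3d)},\qquad L=h^{-d},$$
where $1/h$ is an even integer. Partition $\mathcal S$ into $L$ cubes of side $h$. Throughout, polynomials have degree less than $p$. Let $\mathcal P$ be the space of functions on $\mathcal X$ that are polynomial on each cube, for each action.

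**Synthetic rewards.** Let $U$ be the current set. For each cube $E$ that meets $U$ in positive measure, take a $1/2$-net of the unit sphere of the polynomials in $L^1(U\cap E)$. Its size can be bounded in terms of $p$ and $d$ alone. Each net element $\phi$ gives a function $h^{-d/2}\operatorname{sign}(\phi)1_{U\cap E}$. Stack all these functions into a vector $\Psi$. Our target is
$$\theta(x)=\big(Q^0(x),\,G\Psi(x)\big).$$

**Estimation.** Split each cube into $w^d$ equal subcubes, where $w$ is a large constant. A *bin* is a subcube paired with an action. A *block* in round $k$ reads data until every bin has been visited $n_k=\lfloor c_2nh^d/k^2\rfloor$ times, and keeps the first $n_k$ visits to each.

Given responses $W_g$, let $\bar W_\beta$ be their average in bin $\beta$. For $\phi\in\mathcal P$, let $\bar\phi_\beta$ be the average of $\phi(X_g)$ there. Let $\phi\in\mathcal P$ minimize $\sum_\beta(\bar W_\beta-\bar\phi_\beta)^2$, and define
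$$\mathsf S[W](x)=\bar W_\beta+\phi(x)-\bar\phi_\beta,\qquad x\in\beta.$$
This smoother reproduces polynomials, and it is nearly an averager in the sense of Gordon (1995). The second property keeps it stable when the dynamics vary within a block. The block's estimate $\hat\theta$ solves the linear system
$$\hat\theta=\mathsf S\big[Z+\gamma\pi_0\hat\theta(Y)\big],\qquad Z_g=(R_g,\gamma\Psi(Y_g)).\tag{3.1}$$

**Test statistics.** Fix a second, finer grid of cells with side $c_3h^{\max(p,1)}$. Round $k$ uses two successive blocks, with estimates $\hat\theta_1,\hat\theta_2$. It adds the cell centered at $s$ if
$$\max_{a,a'}\big\langle\hat\theta_1(s,a)-\hat\theta_1(s,a'),\ \hat\theta_2(s,a)-\hat\theta_2(s,a')\big\rangle>2C_1k^2h^{2p}.$$
Step 2 uses two blocks from each window, with $n_1$ visits per bin. It rejects if
$$\max_x\big\langle\hat\theta_{I,1}(x)-\hat\theta_{J,1}(x),\ \hat\theta_{I,2}(x)-\hat\theta_{J,2}(x)\big\rangle>2C_1h^{2p},$$
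where $x$ ranges over cell centers and actions. The constants $w,c_2,c_3,C_1$ are fixed in Appendix A.4.

### 3.4 Change Point Detection

When the location of a change is unknown, apply the test to adjacent windows at every candidate location, with a Bonferroni correction. By Theorem 4.1, with high probability every flagged interval contains a change in some policy's Q-function. This is the form of guarantee advocated by Fryzlewicz (2024). Theorem 4.2 shows that a sufficiently large change between two constant windows is flagged with high probability.

## 4 Size, Power and Optimality of the Test

Let $\Lambda(p,c)$ be the Hölder class: all derivatives of order less than $p$ are bounded by $c$, and those of the highest such order $j$ are $(p-j)$-Hölder with constant $c$. The following assumptions concern only the continuous case, and their constants are known.

**A1 (Smoothness).** $P_t$ has a density $p_t(y\mid s,a)$. The functions $r_t(\cdot,a)$, $p_t(y\mid\cdot,a)$ and $p_t(\cdot\mid s,a)$ all belong to $\Lambda(p,c_0)$, where $p>d/4$ and $c_0\ge2$.

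**A2 (Coverage).** The data are independent trajectories. The initial density, the transition densities and the behavior probabilities are at least $c_1\in(0,1/m]$.

**Remark 2.** A2 is used only for power. The number and length of the trajectories matter only through $n$, so either may diverge.

### 4.1 Size of the Test

**Theorem 4.1 (Size).** *Suppose that $\mathcal H_0$ holds.*

1. *If $\mathcal S$ is finite, the test rejects with probability at most $\alpha$.*
2. *Under A1, for any fixed $A\ge1$ the constants can be chosen so that the test rejects with probability at most $n^{-A}$ for all $n\ge n_0$.*

### 4.2 Power of the Test

**Theorem 4.2 (Power).**

1. *Let $\mathcal S$ be finite and $\varepsilon_n=\varrho(n,|D|,\ell)$. There is $C$, depending only on $\gamma$, such that under $\mathcal H_1(C\varepsilon_n)$,*
$$\mathbb P(\text{each window contains }n\text{ sweeps and the test does not reject})\le\alpha.$$
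2. *Assume A1 and A2, and let $\varepsilon_n=(\sqrt{\log n}/n)^{2p/(4p+3d)}$. Under $\mathcal H_1(C\varepsilon_n)$, the test of Theorem 4.1(2) rejects with probability at least $1-2n^{-A}$ for all $n\ge n_0$.*

*In the continuous case, $C$ and $n_0$ depend only on $(\gamma,p,d,m,c_0,c_1,A)$.*

### 4.3 Optimality of the Test

**Theorem 4.3 (Lower bounds).** *There is $c>0$, depending only on $\gamma$ in part 1 and on $(\gamma,p,d)$ in part 2, such that the following statements hold, even if the null is restricted to SA1.*

1. *Let $k\ge2$, and let each window query every pair $n$ times in turn. Over two-action models with $k+1$ states and $|D|=k$, no test has both error probabilities at most $\alpha$ against $\mathcal H_1\big(c\min\{1,\varrho(n,k,\log\alpha^{-1})\}\big)$.*
2. *Under A1 and A2, for every sequence of tests, the sum of the worst-case error probabilities against $\mathcal H_1\big(c(\sqrt{\log n}/n)^{2p/(4p+3d)}\big)$ is at least $1-o(1)$.*

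**Remark 3.** On finite spaces the two bounds differ only in the argument of the logarithm. The test adapts to the unknown $|D|$, and the other states enter only through $\ell$. Up to logarithms, $|D|^{2/3}$ visits per pair suffice to detect a change of fixed size. Estimating all Q-functions needs order $|D|$ visits, since in the family used for Theorem 4.3(1) it amounts to learning a law on $D$ in total variation.

## 5 Discussion

Although SA2 concerns all policies, it can be tested at the optimal rate by evaluating only one. The exact null is essential for computation. By Theorem 2.3, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test can detect every change of size $\varepsilon$ and tolerate every change of size $\varepsilon/C$, for all $\varepsilon$.

Our results have limits. We treat $\gamma$ as fixed and do not claim that the dependence on $H$ is sharp. Power is proved when the model is constant within each window. The continuous test requires known smoothness $p>d/4$, and its thresholds come from concentration inequalities, so they are likely to be conservative. We have not studied its numerical performance.

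## References

Ariu, K., Wang, P.-A., Proutiere, A. and Abe, K. (2025). Policy testing in Markov decision processes. arXiv:2505.15342.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.

Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Dann, C., Mansour, Y. and Mohri, M. (2026). Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.

Dayan, P. (1993). Improving generalization for temporal difference learning: The successor representation. *Neural Comput.* 5.

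Diakonikolas, I., Gouleakis, T., Kane, D., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. *STOC*. arXiv:2009.06540.

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Fryzlewicz, P. (2024). Narrowest significance pursuit: Inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.

Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.

Grimm, C., Barreto, A., Farquhar, G., Silver, D. and Singh, S. (2021). Proper value equivalence. *NeurIPS*.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Letcher, A., Fellows, M., Goldie, A., Richens, J., Foerster, J. and Richardson, O. (2026). Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173.

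Li, L., Walsh, T. and Littman, M. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.

Li, M., Shi, C., Wu, Z. and Fryzlewicz, P. (2022). Testing stationarity and change point detection in reinforcement learning. arXiv:2203.01707.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.

Wang, J., Shi, C. and Wu, Z. (2023). A robust test for the stationarity assumption in sequential decision making. *ICML*.

## Appendix A Proofs

Constants $C,c$ may change from line to line. For a policy $\pi$, write $\Gamma=\pi-\pi_0$, so that
$$|\Gamma q(s)|\le\max_{a,a'}|q(s,a)-q(s,a')|\le2\|q\|.$$
For bounded $b$, put $q_b=Q^0+Gb$. Then $q_b=r+\gamma P(b+\pi_0q_b)$. Also, $G^\pi f$ is the unique bounded solution of $q=\gamma P(f+\pi q)$. Substitution gives the following forms of the performance difference identity (Kakade and Langford, 2002):
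$$Q^\pi-q_b=G^\pi(\Gamma q_b-b),\tag{A.1}$$
$$Q^\pi=Q^0+G\Gamma Q^\pi,\qquad G^\pi f=G(f+\Gamma G^\pi f).\tag{A.2}$$

### A.1 Proof of Theorem 2.1

Let $\mathcal B$ be a countable algebra generating the Borel sets. A finite signed measure vanishes if it vanishes on $\mathcal B$, so each $D_k$ is Borel. The sets $D_k$ increase, because $\operatorname{osc}_U$ increases with $U$. Put $D_\infty=\bigcup_kD_k$ and $E_k=D_k\setminus D_{k-1}$. By continuity of measure, $\operatorname{osc}_{D_\infty}=0$ off $D_\infty$.

**Step 1: sufficiency.** Given $\pi$, let $\tilde\pi$ equal $\pi$ on $D_\infty$ and $\pi_0$ elsewhere. By (A.2), $Q^{\tilde\pi}=q_b$ with $b=1_{D_\infty}\Gamma q_b$. Since $b$ vanishes off $D_\infty$, the function $q_b(s,\cdot)$ is constant for $s\notin D_\infty$. Hence $\Gamma q_b=b$ everywhere, and (A.1) gives $Q^\pi=q_b$. This shows that $D\subset D_\infty$.

If $\operatorname{dist}_{D_\infty}(M,M')=0$, then $q'_b=q_b$. Applying (A.1) in $M'$ gives $Q^\pi_{M'}=q_b$. Thus $\Delta(M,M')=0$.

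**Step 2: a Taylor coefficient.** For $j\le k$, let $\delta_j$ be a bounded Borel function on $\mathcal X$ that vanishes for $s\notin E_j$ and satisfies $\sum_a\delta_j(s,a)=0$. Write $\delta_jq(s)=\sum_a\delta_j(s,a)q(s,a)$. For small $\lambda\in\mathbb R^k$, $\pi_\lambda=\pi_0+\sum_j\lambda_j\delta_j$ is a policy, and (A.2) gives
$$Q^{\pi_\lambda}=\sum_{i\ge0}\Big(G\sum_j\lambda_j\delta_j\Big)^iQ^0.$$
The coefficient of $\lambda_1\cdots\lambda_k$ is the sum of $G\delta_{\tau(k)}\cdots G\delta_{\tau(1)}Q^0$ over permutations $\tau$.

By the definition of the sets $D_j$, we have $\delta_jQ^0=0$ for $j\ge2$. We also have $\delta_jGf=0$ whenever $f$ vanishes off $E_i$ and $j\ge i+2$. A nonzero term therefore has $\tau(1)=1$ and $\tau(l+1)\le\tau(l)+1$ for all $l$, which forces $\tau$ to be the identity. So the coefficient is
$$Gf,\qquad f=\delta_kG\delta_{k-1}\cdots G\delta_1Q^0.$$
Let $\mathcal C_k$ be the collection of all such $f$. Its members vanish off $E_k$, and it is closed under multiplication by bounded Borel functions.

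**Step 3: $\mathcal C_k$ contains a countable family with no common zero in $E_k$.** Let $e_a$ be the indicator of action $a$. For $k=1$, use $\delta_1=1_{E_1}(e_a-e_{a'})$ over all $a,a'$. Clearly also $E_1\subset D$.

Suppose the claim holds for $k$, and let $s\in E_{k+1}$. Then $\operatorname{osc}_{D_{k-1}}(s)=0<\operatorname{osc}_{D_k}(s)$. So for some $a,a'$, the measure $\mu=G((s,a),\cdot)-G((s,a'),\cdot)$ is nonzero on $E_k$. Consequently $\int_Bf\,d\mu\ne0$ for some $f$ in the countable family and some $B\in\mathcal B$. The countably many functions
$$1_{E_{k+1}}(e_a-e_{a'})G(1_Bf)\in\mathcal C_{k+1}$$
thus have no common zero in $E_{k+1}$.

Moreover, $G(1_Bf)$ is a Taylor coefficient of a family $Q^{\pi_\lambda}$, and it is non-constant in the action at $s$. Hence $s\in D$. This gives $D=D_\infty$ and proves part 1.

**Step 4: necessity.** Suppose that $\Delta(M,M')=0$. Then $\operatorname{dist}_{D_0}(M,M')=0$. Assume inductively that $\operatorname{dist}_{D_{k-1}}(M,M')=0$. The two models then have the same sets $D_1,\dots,D_k$. Each choice of $\delta_1,\dots,\delta_k$ gives the same $f$ in both, since forming $f$ applies $G$ only to functions supported in $D_{k-1}$.

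Equating Taylor coefficients gives $Gf=G'f$ for all $f\in\mathcal C_k$. By closure under multiplication, $G(x,\cdot)-G'(x,\cdot)$ vanishes on each set $\{f\ne0\}$. By Step 3 it vanishes on $E_k$. This completes the induction and proves part 2.

Finally, $G=\gamma P(\mathrm{Id}+\pi_0G)$, and $\mathrm{Id}+\pi_0G=(\mathrm{Id}-\gamma\pi_0P)^{-1}$ is invertible. So $G$ determines $P$, and then $r=Q^0-\gamma P\pi_0Q^0$. This proves part 3. ∎

### A.2 Proof of Theorem 2.2

Fix $\pi$, and put $B=\lceil4H\rceil$ and $T=\mathrm{Id}-\Gamma G$. The residual in (A.1) is $\Gamma q_b-b=\Gamma Q^0-Tb$. We construct $b$, supported in $U$, that makes it small. The construction averages over the position of a cutoff, as in the shifting argument of Baker (1994).

**Step 1: halving a residual.** Let $f$ be supported in $U_j$, where $j+B\le K$. For $j\le k<j+B$, let $\pi_k$ equal $\pi$ on $U_k$ and $\pi_0$ elsewhere, and set
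$$b_k=f+1_{U_k}\Gamma G^{\pi_k}f.$$
Then $b_k$ is supported in $U_k$, and $\|b_k\|\le(1+2\gamma H)\|f\|\le2H\|f\|$. By (A.2), $Gb_k=G^{\pi_k}f$, so
$$f-Tb_k=1_{U_k^c}\Gamma G^{\pi_k}f=1_{U_k^c}\Gamma Gb_k.$$
On $U_{k+1}\setminus U_k$, the middle expression is at most $2H\|f\|$ in absolute value. Off $U_{k+1}$, the last expression is at most $(k+1)^2\eta\|b_k\|$.

The sets $U_{k+1}\setminus U_k$ are disjoint. The average $\bar b$ of these $B$ functions $b_k$ therefore satisfies $f-T\bar b=\tilde f+e$, where $\bar b$ and $\tilde f$ are supported in $U_{j+B}$ and
$$\|\bar b\|\le2H\|f\|,\qquad\|\tilde f\|\le\frac{2H}B\|f\|\le\frac{\|f\|}2,\qquad\|e\|\le2H(j+B)^2\eta\|f\|.$$

**Step 2: iteration.** Start from $f=1_{U_1}\Gamma Q^0$, for which $\|f\|\le H$ and $\|\Gamma Q^0-f\|\le\eta$. Apply Step 1 with $j=1+iB$ for $i=0,\dots,\nu-1$, each time replacing $f$ by $\tilde f$. The sum $b$ of the resulting averages is supported in $U$ and has $\|b\|\le4H^2$. Moreover,
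$$\|\Gamma q_b-b\|\le\eta+2H^2\eta\sum_{i\ge0}\{1+(i+1)B\}^22^{-i}+H2^{-\nu}\le CH^4\eta+H2^{-\nu}.$$

We also have $\|q'_b-q_b\|\le4H^2\operatorname{dist}_U(M,M')$. So the residual in $M'$ exceeds the one above by at most $8H^2\operatorname{dist}_U(M,M')$. Apply (A.1) in both models, using $\|G^\pi f\|\le H\|f\|$. The triangle inequality gives the stated bound, uniformly in $\pi$. ∎

### A.3 Proof of Theorem 2.3

For a graph with edge set $E$, let $\chi$ be the largest fraction of edges in a cut. There are constants $0<\chi_1<\chi_2$ such that distinguishing $\chi\ge\chi_2$ from $\chi\le\chi_1$ is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

Take absorbing states $z_0^+,z_0^-$ with rewards 1 and 0. All other rewards are zero. For $l=1,\dots,k$, add the following states.

- For each vertex, a state whose two actions lead to $z_{l-1}^-$ and $z_{l-1}^+$.
- For each edge, a state whose two actions lead to its two endpoints, and a twin that moves to a uniformly random endpoint.
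- A state $z_l^+$ that moves to a uniform edge state, and a state $z_l^-$ that moves to a uniform twin.

At level $l$, let $y_i$ be the probability that a policy sends vertex $i$ to $z_{l-1}^+$. Let $u_{ij}$ be the probability that it sends edge $ij$ to $j$. The difference $v_l$ between the values of $z_l^+$ and $z_l^-$ satisfies $v_0=H$ and
$$v_l=\frac{\gamma^3v_{l-1}}{|E|}\sum_{ij\in E}\big(u_{ij}-\tfrac12\big)(y_j-y_i).$$
The convex function $\sum_{ij}|y_j-y_i|$ is maximized at a 0–1 vector, and the levels are controlled independently. Hence $\sup_\pi|v_k|=H(\gamma^3\chi/2)^k$.

Add one more state, which moves to $z_k^+$ in $M$ and to $z_k^-$ in $M'$. Then $\Delta(M,M')=\gamma H(\gamma^3\chi/2)^k$. Choose $k$ with $(\chi_2/\chi_1)^k\ge C$, and let $\varepsilon=\gamma H(\gamma^3\chi_2/2)^k$. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

Given $\eta$, call round $k$ *correct* if every added state has $\operatorname{osc}_{U_{k-1}}>0$ and every state outside $U_k$ has $\operatorname{osc}_{U_{k-1}}\le k^2\eta$. Call the final comparison *correct* if it does not reject when $\operatorname{dist}_U=0$ and rejects when $\operatorname{dist}_U>\eta$.

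Suppose that the current set lies in $D$. Then all models within a window have the same signatures on it. This follows from Theorem 2.1(2) under $\mathcal H_0$, and is trivial under $\mathcal H_1$. By Theorem 2.1(1), a correct round keeps the set inside $D$.

If all steps are correct, the test does not reject under $\mathcal H_0$. Under $\mathcal H_1$, Theorem 2.2 shows that it rejects whenever $\Delta>CH^5(2\eta+2^{-\nu})$. In both settings $2^{-\nu}\le\varepsilon_n$.

It therefore suffices to take $\eta=C\varepsilon_n$, bound the probability of a first incorrect step, and, for power, bound the probability of running out of data. Below we condition on the past at the start of a step, and write $U\subset D$ for the current set.

#### A.4.1 Finite state spaces

For the analysis, complete any unfinished walks using auxiliary independent transitions from one model of the window. The actual test can reject only when it coincides with this completed test.

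In a single model, the output of a walk from $x$ has a law $\mu_x$ with
$$\mu_x(\text{bit }1)=\frac{Q^0(x)}{2H},\qquad\mu_x(s)=\frac{G(x,\{s\})}{2\gamma H}\quad(s\in U).$$
The two bits together have mass $1/2$, as do the remaining symbols. Thus $\mu_x$ is determined by $\sigma_U(x)$ and is common to all models in the window. The distance between two signatures is at most $4H$ times the total variation distance between their laws.

Fix a symbol $o$. The function $x\mapsto\mu_x(o)$ satisfies the walker's first-step equation in *every* model of the window. Consider the process that equals $\mu_x(o)$ while the walker is at $x$, and equals the indicator of output $o$ once the walk ends. It is constant while the walker waits. Whether transition $g$ is used is known before $(R_g,Y_g)$ is drawn. So the process is a bounded martingale.

By optional stopping, a walk started at $x$ has output law $\mu_x$ given everything before it. Successive outputs of a walker are therefore independent, with exactly these laws. The same holds for the outputs in $J$ given those in $I$. Hence Lemma 3.1 applies to every comparison.

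Round $k$ makes at most $|\mathcal S|m^2$ comparisons, and the final step makes $|\mathcal S|m$. The sum of their error probabilities is less than $\alpha/3$. This proves Theorem 4.1(1).

For power, we may assume that $n/\ell$ exceeds a large constant depending on $\gamma$. Otherwise $C\varepsilon_n>H\ge\Delta$ for large $C$, and there is nothing to prove. Since $K\le CH\log(n/\ell)$, we then have, for all $k\le K$,
$$\kappa_k\ge\frac{cn}{Hk^2},\qquad\log\delta_k^{-1}\le Ck\ell\le\frac{n_k}{8H}.$$
The alphabet has at most $|D|+3$ symbols, and
$$\varrho(\kappa_k,|D|+3,\log\delta_k^{-1})\le CH^{3/4}k^2\varepsilon_n.$$
Thus the steps are correct with $\eta=CH^{7/4}\varepsilon_n$ whenever no comparison errs.

An active walker uses at least one transition per sweep. On a full block, it fails to finish with probability at most
$$\mathbb P\{\operatorname{Bin}(n_k,1/H)<2\kappa_k\}\le e^{-n_k/(8H)}\le\delta_k.$$
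Each comparison involves at most two walkers, so the total failure probability is at most $\alpha$. This proves Theorem 4.2(1). ∎

#### A.4.2 Continuous state spaces

Write $|\cdot|$ for the Euclidean norm and put $\eta_k=kh^p$, taking $k=1$ in the final comparison. Since $p>d/4$ and $K=O(\ell)$, we have, uniformly in $k\le K$,
$$n_k\asymp\sqrt{L\ell}/\eta_k^2,\qquad\ell=o(L),\qquad L\ell=o(n_k).\tag{A.3}$$

We use the inequality of Freedman (1975). A martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v$, stays within $\sqrt{2v\lambda}+b\lambda$ of zero with probability at least $1-2e^{-\lambda}$. We apply it polynomially many times in $n$, with $\lambda$ a large multiple of $\ell$, so that the total failure probability is at most $n^{-A}$. Sums are stopped if the window ends, and conclusions refer to completed blocks.

**Step 1: approximation.** The measure $G(x,\cdot)$ is a mixture of transition laws with total mass $\gamma H$. So it has a density $g(x,\cdot)\in\Lambda(p,C)$. The identities $G=\gamma P+\gamma P\pi_0G$ and $Q^0=r+\gamma P\pi_0Q^0$ show that $g((\cdot,a),y)$ and $Q^0(\cdot,a)$ also belong to $\Lambda(p,C)$.

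Each cube supports a bounded number of entries of $\Psi$. Hence
$$|\Psi(y)|\le C\sqrt L,\qquad\|v\cdot\Psi\|_{L^2}\le C|v|,\qquad\Big|\int\Psi F\Big|\le C\|F\|_{L^2}.$$
It follows that $v\cdot\theta(\cdot,a)\in\Lambda(p,C|v|)$ for every $v$.

Let $\zeta$ be $\theta$ minus its Taylor polynomial at the center of each cube. Then $|\zeta|\le Ch^p$, and within each cube $\zeta$ is Hölder of order $\min(p,1)$ with a bounded constant. The same Hölder bound holds for $\theta$ on all of $\mathcal S$. Choose $c_3$ so that $\theta(\cdot,a)$ varies by at most $h^p/2$ on each cell.

If a polynomial $\phi'$ is within $1/2$ of a net element $\phi$, then $\int_{U\cap E}\operatorname{sign}(\phi)\phi'\ge1/2$. By scaling, every polynomial $F$ satisfies $\int_{U\cap E}|F|\le2h^{d/2}|\int\psi F|$ for some entry $\psi$ of $\Psi$ supported in $E$. Summing over cubes and using Cauchy–Schwarz gives $\int_U|F|\le2|\int\Psi F|$ for piecewise polynomial $F$. Apply this to the Taylor approximation of $g(x,\cdot)-g'(x',\cdot)$. For any two models satisfying A1, we obtain
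$$\|\sigma_U(x)-\sigma'_U(x')\|_U\le C\{|\theta(x)-\theta'(x')|+h^p\}.\tag{A.4}$$
Conversely, equal signatures give equal values of $\theta$.

**Step 2: a pathwise error bound.** Fix a cube $E$ and an action. By equivalence of norms on polynomials and rescaling,
$$|\phi(x)-\bar\phi_\beta|\le\frac Cw\sup_E|\phi|\quad(x\in\beta),\qquad\sup_E|\phi|\le C\Big(h^{-d}\int_E\phi^2\Big)^{1/2}.$$
For large $w$, these give
$$\sup_E|\phi|\le C\Big(w^{-d}\sum_\beta\bar\phi_\beta^2\Big)^{1/2},$$
where the sum runs over the corresponding bins and $C$ does not depend on $w$. The least squares fit is therefore unique, linear in $W$, and bounded by $C\max_\beta|\bar W_\beta|$. Consequently
$$\|\mathsf S[W]\|\le(1+C/w)\max_\beta|\bar W_\beta|,\qquad\mathsf S[\phi(X)]=\phi\quad(\phi\in\mathcal P).$$
Fix $w$ with $\gamma(1+C/w)<1$. Then (3.1) is a contraction and has a unique solution.

Put $e=\hat\theta-\theta$ and $\xi_g=Z_g+\gamma\pi_0\theta(Y_g)-\theta(X_g)$. Then
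$$e=\mathsf S[\gamma\pi_0e(Y)]+\mathsf S[\xi]+\mathsf S[\zeta(X)]-\zeta.$$
Hence, simultaneously for all vectors $v$,
$$\|v\cdot e\|\le C\Big(\max_\beta|v\cdot\bar\xi_\beta|+\|v\cdot\zeta\|\Big).\tag{A.5}$$

**Step 3: concentration.** The function $\theta$ solves its Bellman equation in every model of the window. Thus the $\xi_g$ are martingale differences, with
$$|\xi_g|\le C_2\sqrt L,\qquad\mathbb E\{(v\cdot\xi_g)^2\mid\mathcal F_g\}\le C|v|^2.$$
Whether transition $g$ is kept in a given bin is $\mathcal F_g$-measurable. For any $v$ determined before the block, Freedman's inequality and (A.3) give
$$\max_\beta|v\cdot\bar\xi_\beta|\le C|v|\sqrt{\ell/n_k},\qquad\text{and hence}\qquad\|v\cdot e\|\le C|v|\eta_k.\tag{A.6}$$

Let $\Sigma_j$ be the sum of the first $j$ retained $\xi$'s in a bin. Then
$$|\Sigma_j|^2\le C_2^2Ln_k+2\sum_{i\le j}\Sigma_{i-1}\cdot\xi_i.$$
Stop when $|\Sigma_j|^2$ first exceeds $2C_2^2Ln_k$. The stopped martingale on the right has increments at most $CL\sqrt{n_k}$ and predictable variation at most $CLn_k^2$. By Freedman's inequality it is bounded by
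$$C\big(n_k\sqrt{L\ell}+L\ell\sqrt{n_k}\big)=o(Ln_k).$$
So for large $n$ the stopping does not occur, and $|\bar\xi_\beta|\le C\sqrt{L/n_k}$. By (A.5),
$$\sup_x|e(x)|\le C\big(h^p+\sqrt{L/n_k}\big)\le C.\tag{A.7}$$

**Step 4: errors from different blocks are nearly orthogonal.** Let $e$ and $e'$ come from an earlier and a later block of the same step. They need not be independent. Fix a cell center and action $x$. Apply (A.5) and the first part of (A.6) to the later block, with $v=e(x)$:
$$\|e(x)\cdot e'\|\le C|e(x)|\sqrt{\ell/n_k}+C\sup_z|e(x)\cdot\zeta'(z)|.$$
The first term is at most $C\eta_k^2$, by (A.7) and (A.3).

For the second term, $\zeta'$ depends only on $U$ and the deterministic models, so it is determined before the *earlier* block. By Step 1, there is a set of polynomially many points at which the values of $\zeta'$ approximate all its values within $h^{2p}$. At each of these points, (A.6) for the earlier block gives $|e(x)\cdot\zeta'(z)|\le Ch^p\eta_k$. By (A.7), passing to all $z$ costs at most $Ch^{2p}$. Thus
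$$\|e(x)\cdot e'\|\le C\eta_k^2.\tag{A.8}$$

**Step 5: correctness.** Every statistic in Section 3.3 has the form $\hat u_1\cdot\hat u_2$. Here $\hat u_1$ and $\hat u_2$ estimate the same difference $u=\theta(x)-\theta'(x')$ from disjoint blocks, and $u$ is determined before the step. Expand the product, and use (A.6) with $v=u$ together with (A.8). For a sufficiently large $C_1\ge2$,
$$\big|\hat u_1\cdot\hat u_2-|u|^2\big|\le C(|u|\eta_k+\eta_k^2)\le\tfrac12|u|^2+C_1\eta_k^2.$$

If the statistic exceeds $2C_1\eta_k^2$, then $|u|>h^p$. The difference is then nonzero throughout the cell, so the signatures differ throughout the cell. If the statistic does not exceed this threshold, then $|u|\le C\eta_k$. By (A.4), the signatures are then within $C\eta_k$ throughout the cell.

Every completed step is therefore correct with $\eta=Ch^p\asymp\varepsilon_n$. This proves Theorem 4.1(2).

**Step 6: coverage.** Under A2, reveal the trajectories one at a time, in time order. Each state-action pair falls in a given bin with conditional probability at least $c_1^2(h/w)^d$.

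Reserve a deterministic stretch of $\lfloor n/(8k^2)\rfloor$ transitions for each block of round $k$, and $\lfloor n/8\rfloor$ for each block of the final comparison. These stretches fit inside the windows. Take $c_2=c_1^2w^{-d}/32$. The count in each bin and stretch stochastically dominates a binomial variable with mean at least $2n_k$. So it is below $n_k$ with probability at most $e^{-n_k/4}$.

By (A.3), all counts suffice with probability at least $1-n^{-A}$. On this event, by induction, each block ends no later than its reserved stretch. This proves Theorem 4.2(2). ∎

### A.5 Proof of Theorem 4.3

**Part 1.** Let states $1,\dots,k$ be absorbing, with reward equal to the action. From state 0, both actions give reward zero and lead to a draw from a law $\mu$ on $\{1,\dots,k\}$. Then $D=\{1,\dots,k\}$ and
$$Q^\pi(0,a)=\gamma H\sum_i\mu(i)\pi(1\mid i).$$
For two such models, $\Delta$ is $\gamma H$ times the total variation distance between $\mu$ and $\mu'$. The only informative data are $2n$ independent draws from each law. The lower bound in Lemma 3.1 gives the claim.

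**Part 2.** We use a random-sign mixture, as in Ingster and Suslina (2003), arranged to handle dependence along trajectories. Let the initial state and the behavior policy be uniform, and let the reward be $1\{a=1\}$. Under the null, the transition density is 1 at all times, so all states are independent and uniform.

Fix a smooth nonzero $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$. Let $\varphi_i$ be its copies, shrunk in the argument only, on the $L/2$ cubes in $\{s_1<1/2\}$. Let $\tilde\varphi_j$ be its copies on the other $L/2$ cubes. For an index $i$ and signs $\omega\in\{\pm1\}^{L/2}$, change the transition density on $J$ to $1+f_{i,\omega}$, where
$$f_{i,\omega}(s,y)=\lambda h^p\varphi_i(s)\sum_j\omega_j\tilde\varphi_j(y).$$
For a small constant $\lambda>0$, A1 and A2 hold.

*Separation.* Let $\pi$ choose action 1 exactly where $\sum_j\omega_j\tilde\varphi_j>0$. Its value function $V$ under the null is the indicator of that set plus a constant. Hence $\|(P'-P)V\|\ge c\lambda h^p$. Since
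$$Q'-Q=\gamma(P'-P)V+\gamma P'\pi(Q'-Q),$$
we obtain $\Delta\ge\gamma(1+\gamma)^{-1}c\lambda h^p$.

*Indistinguishability.* The likelihood ratio is $\mathcal L_{i,\omega}=\prod_{g\in J}\{1+f_{i,\omega}(S_g,Y_g)\}$, where $S_g$ is the state in $X_g$. For two perturbations $f=f_{i,\omega}$ and $f'=f_{i',\omega'}$, put $u=f+f'+ff'$. Then
$$\bar u:=\iint u=1\{i=i'\}\,\lambda^2h^{2p+2d}\|\varphi\|_{L^2}^4\ \omega\cdot\omega'.$$

Expand $\prod_{g\in J}\{1+u(S_g,Y_g)\}$ over subsets of $J$. The function $u$ vanishes unless its first argument is in the left half and its second is in the right half. So a subset containing two consecutive transitions of one trajectory contributes zero. Any other subset of size $j$ involves independent states and has null expectation $\bar u^j$. Therefore
$$\mathbb E_0(\mathcal L_{i,\omega}\mathcal L_{i',\omega'})\le(1+|\bar u|)^n\le e^{n|\bar u|}.$$

Let $\bar{\mathcal L}$ be the average of $\mathcal L_{i,\omega}$ over uniform $i$ and $\omega$. Using $\mathbb Ee^{t|\omega\cdot\omega'|}\le2e^{Lt^2/4}$, we get
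$$\mathbb E_0\bar{\mathcal L}^2\le1+\frac4L\exp\big(C\lambda^4n^2h^{4p+3d}\big)\le1+\frac4L\exp(C\lambda^4\log n).$$
Since $\log L\asymp\log n$, the right side tends to 1 when $\lambda$ is small enough. The total variation distance between the null and the mixture of alternatives thus tends to zero, which proves the claim. ∎
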